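# Particle Filtering with Observations in a Compact Manifold: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

Said and Manton introduced a particle filter for problems where the observation process, given the unknown signal, is an elliptic diffusion in a compact manifold. They showed that it converges in mean square to the optimal filter, when first the number of particles tends to infinity and then the time step tends to zero. This paper gives a short, self-contained proof of that result. Itô's formula is used to compare the product of the weights with a Girsanov density. The orthogonality property of conditional expectation then turns this comparison into a bound on the filtering error. Parallel transport, antidevelopment and the continuous time Kallianpur-Striebel formula are not needed. The proof assumes that the sensor function and the test function are bounded and continuous, and that the simulated signal converges in probability. These conditions are weaker than the original ones.

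## 1. INTRODUCTION

When observations lie in a manifold, two successive samples cannot be subtracted. The algorithm of Said and Manton [1] replaces their difference by a tangent vector, supplied by a *connector map*, and feeds this vector to a bootstrap particle filter. The main theorem of [1], its Proposition 5, asserts that this algorithm is consistent.

The proof in [1] starts by solving the continuous time problem. Following [2], it constructs a parallel frame along the observation process and uses it to antidevelop this process into Euclidean space. An argument of Pontier and Szpirglas [3] shows that the observation filtration is preserved, and a Kallianpur-Striebel formula follows. This formula is discretised using the filtering equation of [2], Darling's approximation of Itô integrals in a manifold [4], and estimates which go back to Pontier [5]. A theorem of Crisan and Doucet [6] accounts for the particles.

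The current paper shows that consistency can be proved without a formula for the optimal filter. All it uses about this filter is that its error is orthogonal to functions of the observations. The discrete filter has the same property once the expectation is weighted by a certain likelihood ratio. The logarithm of this ratio is exactly a sum of ordinary Itô and Lebesgue integrals, whose integrands are bounded and tend to zero. Subtracting the two orthogonality relations gives convergence.

The individual tools are known. Change of measure is classical in filtering [7], and Elworthy, Le Jan and Li [8, Chapter 5] apply it to observations in a manifold. Goggin [9] gives general conditions under which convergence of likelihood ratios implies convergence of conditional expectations. The exponential estimate in Lemma 1 is familiar from Euclidean problems, see for example [10, Proposition 3.1]. Itô's formula is applied to connector maps in [4], [11] and [1, Appendix A], where the purpose is to approximate an integral along the observation process. Identity (4) is a known property of the Le Jan-Watanabe connection [12], also used in [1], and Lemma 3 is the usual induction for particle filters [6]. The contribution here is to combine these tools so that the construction of the continuous time solution drops out.

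Only textbook results [13] are quoted. These are Itô's formula and isometry, Girsanov's theorem for a bounded drift, and strong existence and uniqueness for equations with Lipschitz coefficients.

Section 2 states the problem. Section 3 contains the geometry, which reduces to one pointwise computation. Section 4 describes the algorithm and proves its convergence, stated in Proposition 2.

## 2. FILTERING PROBLEM

The unknown signal $x$ is a measurable process on a complete probability space $(\Omega,\mathcal A,\mathbb P)$. It has values in a Polish space $S$, and $x_0$ has distribution $\mu$.

Let $\mathcal M$ be a compact $C^4$ manifold, and let $\Sigma_1,\dots,\Sigma_m$ be $C^2$ vector fields which span every tangent space. The observation process is a continuous solution of

$$dY_t=H(x_t,Y_t)\,dt+\Sigma_r(Y_t)\circ dB^r_t. \tag{1}$$

Repeated indices are summed, except for time indices. The sensor function satisfies $H(s,p)\in T_p\mathcal M$, and $B$ is a standard Brownian motion in $\mathbb R^m$. The signal $x$, the noise $B$ and the starting point $Y_0$ are independent. As in [1], the solution $Y$ is adapted to the augmented filtration generated by $Y_0$, the whole path of $x$, and the past of $B$.

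If $\mathcal Y$ denotes the augmented natural filtration of $Y$, the optimal filter is

$$\pi_t(\varphi)=\mathbb E[\varphi(x_t)\mid\mathcal Y_t].$$

For each step size $0<\delta\le1$, the signal is approximated by a Markov chain $\{x^\delta_k\}$ with initial distribution $\mu$ and transition kernel $q$, which depends on $\delta$. Two conditions are assumed throughout.

- **(H)** $H$ is bounded and continuous on $S\times\mathcal M$.
- **(x)** For each $u\ge0$, $x^\delta_{\lfloor u/\delta\rfloor}\to x_u$ in probability as $\delta\downarrow0$.

Both hold under the hypotheses of [1]. There, $H$ is bounded, $C^1$ in $p$, and Lipschitz in $s$ uniformly in $p$. Also, the mean square distance between $x^\delta_{\lfloor u/\delta\rfloor}$ and $x_u$ is $O(\delta)$.

Condition (x) involves only the joint law of $x$ and $x^\delta$, while the algorithm involves only $\mu$ and $q$. Along any sequence $\delta\downarrow0$, the chains may therefore be redrawn from their conditional laws given $x$, using fresh randomness. Accordingly, $(x,x^\delta)$, $B$ and $Y_0$ are taken to be independent.

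## 3. GEOMETRIC STRUCTURE

### 3.1. Le Jan-Watanabe connection

Since the $\Sigma_r$ span each tangent space, the tensor $\Sigma_r\otimes\Sigma_r$ is positive definite. Its inverse is a Riemannian metric, for which every tangent vector $V$ satisfies

$$V=\langle V,\Sigma_r\rangle\Sigma_r,\qquad \|V\|^2=\langle V,\Sigma_r\rangle\langle V,\Sigma_r\rangle. \tag{2}$$

The Le Jan-Watanabe connection acts on a vector field $E$ by

$$\nabla_VE=\big(V\langle E,\Sigma_r\rangle\big)\Sigma_r. \tag{3}$$

These are the metric and connection of [1]. The property needed here is

$$\nabla_{\Sigma_r}\Sigma_r=0. \tag{4}$$

To check it, let $P_{rv}=\langle\Sigma_r,\Sigma_v\rangle$. This matrix is symmetric, and (2) gives $\Sigma_r=P_{rv}\Sigma_v$ and $P^2=P$. Any directional derivative $P'$ thus satisfies $P'P+PP'=P'$. Multiplying by $P$ shows that $PP'P=0$. Hence,

$$\nabla_{\Sigma_r}\Sigma_r=(\Sigma_rP_{rv})\Sigma_v=P_{ir}(\Sigma_iP_{rv})P_{vj}\,\Sigma_j=0.$$

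### 3.2. Connector maps

A connector map assigns to $p,p'\in\mathcal M$ a vector $I(p,p')\in T_p\mathcal M$, with $I(p,p)=0$. It is subject to the following conditions, where all derivatives act on $p'$.

- **(I1)** $I$ and its first two derivatives exist and are continuous in $(p,p')$.
- **(I2)** $dI(p,p)(V)=V$ for $V\in T_p\mathcal M$.
- **(I3)** $\nabla^2I(p,p)(V,V)=0$ for $V\in T_p\mathcal M$.

These are the conditions of [1], with (I1) weakened from joint $C^2$ regularity. The basic example in [1] is the geodesic connector, which is $\log_p(p')$ multiplied by a cutoff. Appendix A shows that the result covers this example whether or not it satisfies (I1).

The connector enters the algorithm through the real function

$$G(s,p,p')=\langle H(s,p),I(p,p')\rangle.$$

PROPOSITION 1. *Let the $\Sigma_r$ act on the variable $p'$. The functions $G$, $\Sigma_rG$ and $\Sigma_r\Sigma_rG$ are bounded and continuous on $S\times\mathcal M\times\mathcal M$. At $p'=p$,*

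$$G=0,\qquad \Sigma_rG=\langle H(s,p),\Sigma_r(p)\rangle,\qquad \Sigma_r\Sigma_rG=0. \tag{5}$$

PROOF The derivatives fall on $I$ alone, so the first claim follows from (H), (I1) and compactness. The first two identities follow from $I(p,p)=0$ and (I2). By definition of the Hessian,

$$\Sigma_r\Sigma_rI=\nabla^2I(\Sigma_r,\Sigma_r)+dI(\nabla_{\Sigma_r}\Sigma_r).$$

This vanishes at $p'=p$, by (I3) and (4). ∎

## 4. PARTICLE FILTERING ALGORITHM

### 4.1. Algorithm description

At step $k\ge0$, the algorithm of [1] uses the bounded, strictly positive weight function

$$l_k(s)=\exp\Big(G(s,Y_{k\delta},Y_{(k+1)\delta})-\frac\delta2\|H(s,Y_{k\delta})\|^2\Big). \tag{6}$$

With $N$ particles, this step consists of two instructions. The random numbers they use are independent of the model.

1. Draw $\tilde x^1_k,\dots,\tilde x^N_k$ independently, with $\tilde x^i_0\sim\mu$, and $\tilde x^i_k\sim q(\hat x^i_{k-1},\cdot)$ if $k\ge1$.
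2. Draw $\hat x^1_k,\dots,\hat x^N_k$ independently from among the $\tilde x^i_k$, with probabilities proportional to $l_k(\tilde x^i_k)$. This is multinomial resampling.

The output is the empirical measure $\hat\pi^\delta_k$ of the particles $\hat x^i_k$.

Omitting the sampling leaves the discrete filter $\pi^\delta_k$ and the predictor $\eta_k$. For bounded measurable $\psi$, these are defined by

$$\eta_0=\mu,\qquad \pi^\delta_k(\psi)=\frac{\eta_k(l_k\psi)}{\eta_k(l_k)},\qquad \eta_{k+1}(\psi)=\pi^\delta_k(q\psi), \tag{7}$$

where $q\psi(s)=\int q(s,ds')\psi(s')$.

From now on, $t\ge0$ is fixed and $M=\lfloor t/\delta\rfloor$. Iterating (7) gives $\eta_M(\psi)=\gamma(\psi)/\gamma(1)$, where

$$\gamma(\psi)=\int\psi(s_M)\Big(\prod_{k<M}l_k(s_k)\Big)\,\mu(ds_0)\,q(s_0,ds_1)\cdots q(s_{M-1},ds_M). \tag{8}$$

This expression uses $Y$ only up to time $M\delta\le t$.

### 4.2. Change of measure

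Let $\mathcal F$ be the usual augmentation of the filtration generated by $B$, with $Y_0$ and the whole paths of $x$ and $x^\delta$ included in $\mathcal F_0$. Then $B$ is an $\mathcal F$-Brownian motion. Put

$$h^r_u=\langle H(x_u,Y_u),\Sigma_r(Y_u)\rangle,\qquad W_u=B_u+\int_0^uh_v\,dv.$$

By (2), $|h_u|=\|H(x_u,Y_u)\|$ is bounded, and (1) becomes

$$dY_u=\Sigma_r(Y_u)\circ dW^r_u. \tag{9}$$

Define

$$L_u=\exp\Big(\int_0^uh_v\cdot dW_v-\frac12\int_0^u|h_v|^2dv\Big),\qquad d\mathbb Q=L_{t+1}^{-1}\,d\mathbb P.$$

By Girsanov's theorem, $1/L$ is a $\mathbb P$-martingale, and $W$ is an $\mathcal F$-Brownian motion on $[0,t+1]$ under $\mathbb Q$. In particular, $W$ is $\mathbb Q$-independent of $\mathcal F_0$, on which $\mathbb Q$ and $\mathbb P$ agree.

Moreover, (9) determines $Y$ as an adapted function of $(Y_0,W)$. Indeed, after embedding $\mathcal M$ in a Euclidean space and extending the $\Sigma_r$ to $C^2$ fields of compact support, its Itô form has Lipschitz coefficients. It follows that, *under $\mathbb Q$, the chain $x^\delta$ keeps its law and is independent of $\mathcal Y_t$.* Thus, (8) can be written

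$$\gamma(\psi)=\mathbb E_{\mathbb Q}[\Lambda\,\psi(x^\delta_M)\mid\mathcal Y_t],\qquad \Lambda=\prod_{k<M}l_k(x^\delta_k). \tag{10}$$

### 4.3. Convergence

Three lemmas lead to Proposition 2. Lemma 1 compares $\Lambda$ with $L_t$, Lemma 2 deduces convergence of the discrete filter, and Lemma 3 deals with the particles. Unless $\mathbb Q$ is indicated, expectations and limits refer to $\mathbb P$.

LEMMA 1. *Let $R=\log(\Lambda/L_t)$. Then $\mathbb E|e^R-1|\to0$ as $\delta\downarrow0$.*

PROOF For $k\delta\le u<(k+1)\delta$, write $\xi_u=(x^\delta_k,Y_{k\delta},Y_u)$. On this interval, the first two entries are constant and $\mathcal F_{k\delta}$-measurable. Since $G=0$ at $p'=p$, Itô's formula for (9) gives

$$G(x^\delta_k,Y_{k\delta},Y_{(k+1)\delta})=\int_{k\delta}^{(k+1)\delta}\Sigma_rG(\xi_u)\,dW^r_u+\frac12\int_{k\delta}^{(k+1)\delta}\Sigma_r\Sigma_rG(\xi_u)\,du.$$

Insert this in (6), sum the logarithms over $k<M$, and subtract $\log L_t$. The result is

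$$R=\int_0^ta_u\cdot dW_u+\int_0^tb_u\,du=\int_0^ta_u\cdot dB_u+\int_0^t(b_u+a_u\cdot h_u)\,du, \tag{11}$$

where, for $u<M\delta$ and $k=\lfloor u/\delta\rfloor$,

$$a^r_u=\Sigma_rG(\xi_u)-h^r_u,\qquad 2b_u=\Sigma_r\Sigma_rG(\xi_u)-\|H(x^\delta_k,Y_{k\delta})\|^2+|h_u|^2.$$

On the remaining interval $[M\delta,t]$, one has $a_u=-h_u$ and $2b_u=|h_u|^2$.

By Proposition 1 and (H), $a$ and $b$ are bounded by a constant which does not depend on $\delta$. Fix $u<t$. By (x) and continuity of $Y$, $\xi_u\to(x_u,Y_u,Y_u)$ in probability. Proposition 1 and (H) then show that $a_u\to0$ and $b_u\to0$ in probability. The Itô isometry and bounded convergence, applied to (11), yield $\mathbb ER^2\to0$.

Next, by (11), $e^{2R}$ is at most a constant independent of $\delta$ times

$$\exp\Big(2\int_0^ta_u\cdot dB_u-2\int_0^t|a_u|^2du\Big),$$

which has expectation $1$. Therefore, $\mathbb Ee^{2R}$ stays bounded. The lemma follows from $|e^R-1|\le|R|(1+e^R)$ and the Cauchy-Schwarz inequality. ∎

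LEMMA 2. *If $\varphi$ is bounded and continuous, then $\mathbb E|\pi^\delta_M(\varphi)-\pi_t(\varphi)|^2\to0$ as $\delta\downarrow0$.*

PROOF Assume $|\varphi|\le1$, and let $U=\eta_M(\varphi)$ and $Z=\pi_t(\varphi)-U$. Both are $\mathcal Y_t$-measurable, with $|U|\le1$ and $|Z|\le2$. By definition of $\pi_t$,

$$\mathbb E\big[(\varphi(x_t)-U)Z\big]=\mathbb EZ^2. \tag{12}$$

The density of $\mathbb Q$ on $\mathcal F_t$ is $1/L_t$. So, by (10) and $U=\gamma(\varphi)/\gamma(1)$,

$$\mathbb E\big[e^R(\varphi(x^\delta_M)-U)Z\big]=\mathbb E_{\mathbb Q}\big[\Lambda(\varphi(x^\delta_M)-U)Z\big]=\mathbb E_{\mathbb Q}\big[(\gamma(\varphi)-U\gamma(1))Z\big]=0. \tag{13}$$

Subtracting (13) from (12) gives

$$\mathbb EZ^2\le2\,\mathbb E|\varphi(x_t)-\varphi(x^\delta_M)|+4\,\mathbb E|e^R-1|. \tag{14}$$

The right hand side tends to zero, by (x) and Lemma 1.

It remains to include the last weight $l_M$. Let $\varepsilon=\sup_s|\log l_M(s)|$. This tends to zero almost surely, because $H$ is bounded and $I(Y_{M\delta},Y_{(M+1)\delta})\to0$. By (7), the density of $\pi^\delta_M$ with respect to $\eta_M$ lies between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$. Hence,

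$$|\pi^\delta_M(\varphi)-U|\le\min(2,\,e^{2\varepsilon}-1),$$

which tends to zero in mean square. ∎

LEMMA 3. *For fixed $\delta$ and $k$, and bounded measurable $\psi$, $\mathbb E|\hat\pi^\delta_k(\psi)-\pi^\delta_k(\psi)|^2\to0$ as $N\uparrow\infty$.*

PROOF Condition on the path of $Y$, and let $\hat\eta_k$ be the empirical measure of the $\tilde x^i_k$. Each of the differences

$$\hat\eta_0(\psi)-\mu(\psi),\qquad \hat\pi^\delta_k(\psi)-\frac{\hat\eta_k(l_k\psi)}{\hat\eta_k(l_k)},\qquad \hat\eta_{k+1}(\psi)-\hat\pi^\delta_k(q\psi)$$

is, given the preceding draws, an average of $N$ independent centred variables. Its mean square is therefore at most $\sup|\psi|^2/N$.

Compare with (7). The functions $l_k$, $l_k\psi$ and $q\psi$ are bounded and measurable, and $\eta_k(l_k)>0$. By induction on $k$, $\hat\eta_k(\psi)\to\eta_k(\psi)$ and $\hat\pi^\delta_k(\psi)\to\pi^\delta_k(\psi)$ in probability, for every bounded measurable $\psi$. Bounded convergence, first given $Y$ and then over $Y$, gives convergence in mean square. ∎

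The following contains Proposition 5 of [1].

PROPOSITION 2. *In the problem of Section 2, with $\mathcal M$ compact and the $\Sigma_r$ spanning its tangent spaces, assume (H) and (x). Let $I$ be a connector map satisfying (I1-I3). For every $t\ge0$ and every bounded continuous $\varphi$, with $M=\lfloor t/\delta\rfloor$,*

$$\lim_{\delta\downarrow0}\ \lim_{N\uparrow\infty}\ \mathbb E|\hat\pi^\delta_M(\varphi)-\pi_t(\varphi)|^2=0.$$

PROOF By Lemma 3, the inner limit exists and equals $\mathbb E|\pi^\delta_M(\varphi)-\pi_t(\varphi)|^2$. By Lemma 2, this tends to zero. ∎

## 5. CONCLUSION

Convergence of the algorithm of Said and Manton rests on the pointwise identities (5), the representation (11) and the inequality (14). Several hypotheses of [1] played no part. The signal need not be Markov, the kernel $q$ need not be Feller, and the simulated signal need not converge at any rate. Neither $H$ nor $\varphi$ has to be Lipschitz, and $\varphi$ need not lie in the domain of a generator.

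Like the theorem it reproves, Proposition 2 concerns an iterated limit and gives no rate. The intermediate $O(\delta)$ estimate stated in Lemma 1 of [1] was neither used nor reproved.

## APPENDIX A

In [1], the geodesic connector $J(p,p')$ is treated as a $C^2$ map, in which case Proposition 2 applies directly. This regularity is not evident when the $\Sigma_r$ are only $C^2$. The following shows that it can be dispensed with. All that is assumed is that $J$ is bounded, measurable, and equal to $\log_p(p')$ near the diagonal.

In a chart, let $\Gamma$ denote the Christoffel symbols of $\nabla$, which are $C^1$. The geodesic equation gives $\exp_p(V)=p+V-\frac12\Gamma_p(V,V)+O(|V|^3)$, locally uniformly in $p$. Thus, with $w=p'-p$,

$$J(p,p')=w+\tfrac12\Gamma_p(w,w)+O(|w|^3).$$

The polynomial part satisfies (I1-I3) in the chart. Patch these polynomials together with a partition of unity in $p$, and with cutoffs equal to $1$ near the diagonal. This yields a connector map $I$ such that $\|J-I\|\le CD^{3/2}$, where $D(p,p')$ is the squared Euclidean distance in a fixed embedding of $\mathcal M$.

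Let $D_k=D(Y_{k\delta},Y_{(k+1)\delta})$. Using $J$ in place of $I$ changes $R$ to $R+R'$, where

$$|R'|\le C'\Big(\max_{k<M}D_k^{1/2}\Big)\sum_{k<M}D_k.$$

The maximum is bounded and tends to zero almost surely. Since $D$ is $C^2$ and vanishes on the diagonal, Itô's formula puts the sum in the form (11), with integrands bounded uniformly in $\delta$. As in Lemma 1, every exponential moment of such an expression is bounded uniformly in $\delta$. Consequently, $R'\to0$ in probability, while $\mathbb Ee^{4R}$ and $\mathbb Ee^{4R'}$ stay bounded.

It follows that $e^{R+R'}$ tends to $1$ in probability and is bounded in $L^2$, so it tends to $1$ in $L^1$. This is Lemma 1 for $J$. The rest of Section 4 uses only that the connector is bounded, measurable, and tends to zero at the diagonal. Proposition 2 therefore holds for $J$.
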